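\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\boldsymbol{\beta}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\vol}{vol}
\numberwithin{equation}{section}

\begin{document}

\title[Halfspace Depth and Subsampling without a Pilot]{Halfspace Depth and Subsampling without a Pilot for Poisson Regression with Log-Concave Covariates}
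\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal subsampling designs for Poisson regression depend on the unknown parameter. We ask which units have to be kept so that one subsample, chosen from the covariates alone, is at every parameter value at least as informative as the best subsample of proportion $\alpha$. For two or more covariates with a log-concave joint density, it suffices to keep the units of Tukey halfspace depth at most $10\alpha$. This holds in the Loewner order and for every model with a monotone intensity function. Conversely, in Poisson regression with finite information at all parameter values, almost all units of depth at most $\alpha$ must be kept. Without this moment condition, and even if only a fixed $D$-efficiency is required, the proportion of these units is still the necessary subsample size, up to a factor depending on the efficiency and the dimension. We also give a finite-sample version. A single covariate behaves differently. If it is uniform or exponential, the necessary proportion has order $\alpha\log(1/\alpha)$ for the Loewner order and $\alpha\sqrt{\log(1/\alpha)}$ for the $D$-criterion.
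\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In many large data sets the covariates are available for all units, while responses can be obtained for only a few. The units to be observed should then be selected for their information. In linear regression this can be done from the covariates alone, see \cite{wang2019} and \cite{reuter2023}. In generalized linear models the information depends on the unknown parameter. Probabilistic methods \citep{ai2021,yu2022} and deterministic methods \citep{cheng2020,dasgupta2023} therefore start from a pilot estimate. This is not possible when all responses have to be ordered at once, or when one subsample has to serve several response variables.

Subsamples can be described by designs that are bounded by the covariate distribution \citep{wynn1977,fedorov1989}. \cite{reuter2024} characterized the locally $D$-optimal designs of this kind for Poisson regression in one covariate. Their numerical results show that much efficiency can be lost when the slope is misspecified, and also when parameter-free rules are used that keep the tails of the covariate. \cite{yang2026} mention bounded designs with high efficiency at several parameter values as an alternative to a guess of the parameter, but leave their construction aside. For designs without a bound, maximin efficiency over a bounded parameter range was studied by \cite{imhof2001} and \cite{braess2007}, among others. Closest in spirit to our work is the theorem of \cite{schmidt2017} that, for many criteria, optimal unbounded designs on a polyhedron are supported on its edges.

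In the present paper we look for the smallest subsample that is at least as good as every subsample of proportion $\alpha$, at all parameter values simultaneously. For $d\ge2$ covariates with a log-concave density, the answer is given by the halfspace depth of \cite{tukey1975}. Keeping the units of depth at most $10\alpha$ is sufficient, for all monotone intensity functions and all criteria that respect the Loewner order. Keeping the units of depth at most $\alpha$ is necessary if the intensity has infimum zero and the information is always finite. The set of points of small depth is known in convex geometry as the wet part. Its measure was studied by \cite{barany1988} and, for log-concave distributions, by \cite{giannopoulos2026} and \cite{pafis2026a,pafis2026b}. Their results turn ours into explicit subsample sizes. For Poisson regression with a fixed number $d\ge2$ of normal covariates, for instance, not knowing the parameter costs a factor of order $(\log(1/\alpha))^{(d-1)/2}$ in the number of responses.

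Section~\ref{sec:model} specifies the model. Section~\ref{sec:design} contains the sufficiency and necessity theorems and a version for finite data that does not use the covariate distribution. In Section~\ref{sec:efficiency} we show for Poisson regression that asking only for a fixed $D$-efficiency does not change the order of the subsample size, and we treat the case of one covariate. Section~\ref{sec:discussion} concludes. Proofs are given in an appendix.

\section{Model Specification}\label{sec:model}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. The covariate vector $X_i\in\R^d$ has distribution $\mu$ with density $f_X$. The response depends on it through the linear predictor $\f(x)^\top\B$, where $\f(x)=(1,x^\top)^\top$ and $\B\in\R^{d+1}$.
\begin{itemize}
\item[(A1)] The Fisher information of one observation at $x$ is $\lambda(\f(x)^\top\B)\f(x)\f(x)^\top$, where the intensity function $\lambda:\R\to(0,\infty)$ is monotone.
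\end{itemize}
Our main case is Poisson regression with log link, where $\lambda(\eta)=e^\eta$. Assumption (A1) also covers negative binomial regression with known shape $a$, where $\lambda(\eta)=e^\eta/(1+e^\eta/a)$, exponential lifetimes censored at time $c$, where $\lambda(\eta)=1-\exp(-ce^\eta)$, and linear regression.
\begin{itemize}
\item[(A2)] The density $f_X$ is log-concave.
\end{itemize}
Examples are normal distributions, uniform distributions on convex bodies, and independent exponential covariates. We take $f_X$ to be upper semicontinuous. The parameter ranges over the set
\[
\mathcal B=\Big\{\B;\ \int\lambda(\f(x)^\top\B)(1+|x|^2)\,\mu(\diff x)<\infty\Big\},
\]
on which the information is finite. We have $\mathcal B=\R^{d+1}$ if $\lambda$ is bounded, and also in Poisson regression with bounded or normal covariates.

\section{Subsampling Design}\label{sec:design}
A subsampling design is a measure $\xi(\diff x)=p(x)\mu(\diff x)$, where $p(x)\in[0,1]$ is the probability of accepting a unit with covariate value $x$. Its mass $|\xi|$ is the subsampling proportion, and its information matrix is
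\[
\M(\xi,\B)=\int\lambda(\f(x)^\top\B)\f(x)\f(x)^\top\xi(\diff x).
\]
For $0<\alpha<1$, let $\Xi_\alpha$ be the set of subsampling designs of mass at most $\alpha$. We call $\xi$ \emph{$\alpha$-dominant} if
\[
\M(\xi,\B)\succeq\M(\zeta,\B)\qquad\text{for all }\B\in\mathcal B\text{ and all }\zeta\in\Xi_\alpha,
\]
where $\succeq$ is the Loewner order. The competitor $\zeta$ may thus be tailored to the true parameter and to the criterion. An $\alpha$-dominant design will in general have mass larger than $\alpha$, and we want this mass to be small. We also use the $D$-efficiency relative to the best design of mass $\alpha$,
\[
\eff_\alpha(\xi,\B)=\left(\frac{\det\M(\xi,\B)}{\sup_{\zeta\in\Xi_\alpha}\det\M(\zeta,\B)}\right)^{1/(d+1)} .
\]
For an $\alpha$-dominant design it is at least one on all of $\mathcal B$.

Halfspaces are closed unless stated otherwise. The halfspace depth of a point $x$ is
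\[
\dep(x)=\min\{\mu(H);\ H\text{ is a halfspace and }x\in H\}.
\]
The wet part $W_t=\{x;\ \dep(x)\le t\}$ is the union of all halfspaces of probability at most $t$. Let $w(t)=\mu(W_t)$. The \emph{depth design} $\xi_t$ accepts the units in $W_t$ and rejects all others, so that $|\xi_t|=w(t)$. It is affine equivariant and involves neither $\B$ nor $\lambda$.

\begin{theorem}\label{thm:main}
Let \emph{(A1)} and \emph{(A2)} be satisfied and let $d\ge2$. Then the depth design $\xi_{10\alpha}$ is $\alpha$-dominant.
\end{theorem}

The constant does not depend on the dimension. The next theorem shows that, apart from this constant, there is no other choice.

\begin{theorem}\label{thm:necessary}
Let \emph{(A1)} and \emph{(A2)} be satisfied, let $\inf\lambda=0$, and let $\mathcal B=\R^{d+1}$. If $\eff_\alpha(\xi,\B)\ge1$ for all $\B$, and in particular if $\xi$ is $\alpha$-dominant, then $p=1$ holds $\mu$-almost everywhere on $W_\alpha$.
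\end{theorem}

The proof gives more. A design that misses part of $W_\alpha$ is, at some $\B$, strictly inferior in the Loewner order to a design of mass $\alpha$. Hence the choice of the $D$-criterion plays no role.

\begin{remark}\label{rem:logistic}
Monotonicity of $\lambda$ cannot be dropped from Theorem~\ref{thm:main}. In logistic regression under (A2), the only design with $\eff_\alpha(\xi,\B)\ge1$ for all $\B$ is the full data design $\xi=\mu$.
\end{remark}

We now turn to the observed covariate values $x_1,\dots,x_n$. For $S\subseteq\{1,\dots,n\}$, write $\M(S,\B)=\sum_{i\in S}\lambda(\f(x_i)^\top\B)\f(x_i)\f(x_i)^\top$. Let $S_m$ be the set of all $i$ such that $x_i$ lies in a halfspace containing at most $m$ of the $n$ points. This set is determined without knowledge of $f_X$, and no moment condition is needed below.

\begin{theorem}\label{thm:finite}
Let \emph{(A2)} be satisfied.
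\begin{itemize}
\item[(i)] Let $d\ge2$, $0<\delta<1$, and $\Gamma=4(d+1)\log(2n+1)+\log(8/\delta)$. With probability at least $1-\delta$, the following holds for all $k\ge1$ and $m=12k+156\Gamma$. For every intensity satisfying \emph{(A1)}, every $\B\in\R^{d+1}$, and every $S$ with $|S|\le k$,
\[
\M(S_m,\B)\succeq\M(S,\B).
\]
Moreover, $\dep(x_i)\le(14k+184\Gamma)/n$ for all $i\in S_m$.
\item[(ii)] In Poisson regression, the following holds with probability one for $d+1\le k\le n$. If a set $S$ satisfies $\det\M(S,\B)\ge\det\M(S',\B)$ for all $\B$ and all $S'$ with $|S'|=k$, then $S\supseteq S_k$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) also covers competitors that use a pilot. Consider any scheme that observes at most $k$ distinct units, each chosen in the light of all covariates and the earlier responses. Given the covariates, its score is a sum of martingale differences. Its Fisher information is therefore $\E_{\B}\M(S,\B)$, where $S$ is the random set of observed units. On the event in (i), this matrix is dominated by $\M(S_m,\B)$.
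\end{remark}

\begin{example}[normal distribution]\label{ex:normal}
Let $z_t$ be the upper $t$-quantile of the standard normal distribution, $t<1/2$. For normal covariates, $W_t$ consists of the points with Mahalanobis distance at least $z_t$ from the mean. Hence $w(t)=\Prob(\chi^2_d\ge z_t^2)$, which has order $t(\log(1/t))^{(d-1)/2}$ for fixed $d$ and $t\to0$. For Poisson regression with $\alpha=10^{-4}$, Theorems~\ref{thm:main} and~\ref{thm:necessary} place the least mass of an $\alpha$-dominant design between $0.00099$ and $0.0085$ when $d=2$, and between $0.0078$ and $0.049$ when $d=4$. Uniform random subsampling is not $\alpha$-dominant for any proportion below one.
\end{example}

\begin{example}[uniform distribution]
For a uniform distribution on a polytope, $w(t)$ has order $t(\log(1/t))^{d-1}$. On a ball it has order $t^{2/(d+1)}$ \citep{barany1988}. The ball has the largest possible order, since $w(t)\le C_d\,t^{2/(d+1)}$ for all log-concave distributions \citep[Theorem~5.3]{pafis2026a}. Thus, for fixed $d$, the mass of the design in Theorem~\ref{thm:main} tends to zero with $\alpha$, uniformly under (A2).
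\end{example}

\section{Efficiency}\label{sec:efficiency}
Theorem~\ref{thm:necessary} relies on an exact comparison at large slopes. It leaves open whether a much smaller subsample could reach, say, half the efficiency. It also does not apply to Poisson regression with exponential covariates, where $\mathcal B\ne\R^{d+1}$. The next theorem deals with both points.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there are constants $c_d,C_d>0$ with the following property. In Poisson regression under \emph{(A2)}, let $0<\alpha\le1/2$ and $0<\varepsilon\le1$. If $\eff_\alpha(\xi,\B)\ge\varepsilon$ for all $\B\in\mathcal B$, then
\[
|\xi|\ge c_d\,\varepsilon^{C_d}\,w(\alpha).
\]
\end{theorem}

Let $\sigma(\alpha,\varepsilon)$ be the infimum of $|\xi|$ over all designs with $\eff_\alpha(\xi,\B)\ge\varepsilon$ on $\mathcal B$.

\begin{corollary}\label{cor:size}
In Poisson regression under \emph{(A2)}, let $d\ge2$, $0<\alpha\le1/2$, and $0<\varepsilon\le1$. Then, with constants depending only on $d$,
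\[
c_d\,\varepsilon^{C_d}\,w(\alpha)\le\sigma(\alpha,\varepsilon)\le w(10\alpha)\le C_d'\,w(\alpha).
\]
\end{corollary}

The last inequality is a case of the doubling theorem of \cite{giannopoulos2026}.

The ratio $\sigma(\alpha,1)/\alpha$ is the factor by which the number of responses has to grow because $\B$ is unknown. It has a geometric meaning. Under (A2), the expected number of vertices of the convex hull of $N\ge2$ independent covariate vectors equals $Nw(1/N)$ up to factors depending on $d$ \citep[Theorem~1.2]{pafis2026b}. In the setting of Corollary~\ref{cor:size}, and up to such factors, $\sigma(\alpha,1)/\alpha$ is therefore the expected number of vertices of the convex hull of $\lceil1/\alpha\rceil$ covariate vectors.

For $d=1$ we have $\dep(x)=\min(F_X(x),1-F_X(x))$, where $F_X$ is the distribution function. The depth design is then the two-sided design whose low efficiency was observed by \cite{reuter2024}. Part (iii) below shows that Theorem~\ref{thm:main} fails in this case for any constant in place of $10$. Parts (i) and (ii) are obtained by adding a thinned sample of the deeper units.

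\begin{theorem}\label{thm:one}
Let $d=1$, let \emph{(A2)} be satisfied, and let $0<\alpha\le1/20$.
\begin{itemize}
\item[(i)] Under \emph{(A1)}, the design with $p(x)=\min(1,10\alpha/\dep(x))$ is $\alpha$-dominant. Its mass is $20\alpha\,(1+\log(1/(20\alpha)))$.
\item[(ii)] In Poisson regression, $\sigma(\alpha,1)\le C\alpha\sqrt{\log(1/\alpha)}$ with an absolute constant $C$.
\item[(iii)] In Poisson regression, let $X_i\ge0$ and $f_X\ge c>0$ on $[0,1]$. Then every $\alpha$-dominant design has mass at least $(c/e)\,\alpha\log(1/(2\alpha))$, and $\sigma(\alpha,1)\ge(c/5)\,\alpha\sqrt{\log(1/(2\alpha))}$.
\end{itemize}
\end{theorem}

After an affine transformation, (iii) applies to every uniform or exponential covariate. For these the orders in (i) and (ii) are exact.

\section{Concluding Remarks}\label{sec:discussion}
For at least two covariates with a log-concave density, one deterministic subsample can replace all locally optimal subsamples of proportion $\alpha$, for all monotone intensities at once. In Poisson regression its size is optimal up to a factor depending on the dimension. The results also show when a pilot is needed. In Example~\ref{ex:normal}, $w(\alpha)$ tends to one for fixed $\alpha$ and $d\to\infty$, so that a dominant design has to keep nearly all units. In logistic regression it has to keep all of them. The depth design is thus of use for few covariates and small proportions. We have not determined the best constant in Theorem~\ref{thm:main}, and the constants in Theorems~\ref{thm:finite}, \ref{thm:lower}, and~\ref{thm:one}(ii) have not been optimized.

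\appendix
\section{Proofs}
We use repeatedly that restrictions of a log-concave distribution to convex sets are log-concave, as are their affine images, and that a log-concave distribution on $\R$ has log-concave distribution and survival functions \citep{prekopa1973}. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

The first lemma reduces dominance to a condition that involves neither $\lambda$ nor $\B$.

\begin{lemma}\label{lem:criterion}
Let $\nu$ be a finite measure on $\R^d$, let $\xi=p\nu$ with $0\le p\le1$, and let $\alpha>0$. Suppose that
\begin{equation}\label{eq:criterion}
\int_H\min(\ell^2,1)\diff\xi\ge\alpha
\end{equation}
whenever $x$ is in the support of $\nu$, $p(x)<1$, $H$ is a halfspace containing $x$, and $\ell$ is an affine function with $\ell(x)=1$. Then, under \emph{(A1)}, $\M(\xi,\B)\succeq\M(\zeta,\B)$ for every measure $\zeta\le\nu$ of mass at most $\alpha$ and every $\B$ for which $\M(\nu,\B)$ is finite.
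\end{lemma}
\begin{proof}
Fix a halfspace $H$ and an arbitrary affine function $\ell$. We claim that
\begin{equation}\label{eq:half}
\int_H\ell^2\diff\zeta\le\int_H\ell^2\diff\xi .
\end{equation}
Let $s$ be the supremum of $\ell(x)^2$ over all $x\in H$ in the support of $\nu$ with $p(x)<1$, and let $s=0$ if there is no such point. Applying \eqref{eq:criterion} to $\ell/\ell(x)$ and taking the supremum gives $\int_H\min(\ell^2,s)\diff\xi\ge\alpha s$. If $s=\infty$, this proves \eqref{eq:half}. Otherwise we use that $\xi$ and $\nu$ agree on $H\cap\{\ell^2>s\}$ to get
\[
\int_H\ell^2\diff\zeta\le\int_H(\ell^2-s)_+\diff\nu+\alpha s\le\int_H(\ell^2-s)_+\diff\xi+\int_H\min(\ell^2,s)\diff\xi=\int_H\ell^2\diff\xi .
\]
By monotone convergence, \eqref{eq:half} extends to open halfspaces and to $\R^d$. Since $\lambda$ is monotone, each level set $\{x;\ \lambda(\f(x)^\top\B)>r\}$ is empty, an open or closed halfspace, or $\R^d$. Integrating \eqref{eq:half} for these sets over $r>0$, with $\ell(x)=\mathbf c^\top\f(x)$, gives $\mathbf c^\top\M(\zeta,\B)\mathbf c\le\mathbf c^\top\M(\xi,\B)\mathbf c$ for every $\mathbf c$.
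\end{proof}

The tail estimate in the next proof is a one-dimensional form of the dilation inequality of \cite{lovasz1993}.

\begin{lemma}\label{lem:scalar}
Let $L$ be a random variable with log-concave survival function $G(s)=\Prob(L\ge s)$, and let $G(1)\ge1/4$. Then $\E\min(L^2,1)\ge1/4+1/10$.
\end{lemma}
\begin{proof}
For $0<r<1$ put $\eta=(1-r)/(1+r)$, so that $r=\eta\cdot(-r)+(1-\eta)\cdot1$. Then
$G(r)\ge G(-r)^\eta G(1)^{1-\eta}\ge4^{\eta-1}G(-r)$, and hence
\[
\Prob(|L|\ge r)\ge1-G(-r)+G(r)\ge1-G(-r)(1-4^{\eta-1})\ge4^{\eta-1}.
\]
We have $\int_0^12r\eta\diff r=3-4\log2>0.2274$ and $\int_0^12r\eta^2\diff r=16\log2-11>0.0903$. Since $4^\eta\ge1+1.386\,\eta+0.96\,\eta^2$,
\[
\E\min(L^2,1)=\int_0^12r\Prob(|L|\ge r)\diff r\ge\tfrac14(1+0.315+0.086)>\tfrac14+\tfrac1{10}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:convex}
Assume \emph{(A2)}. Let $U$ be a convex set with $\mu(U)>0$, let $H$ be a halfspace with $\mu(U\cap H)=\frac34\mu(U)$, and let $\ell$ be affine with $\ell\ge1$ on $U\cap\partial H$. Then
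\[
\int_{U\cap H}\min(\ell^2,1)\diff\mu\ge\mu(U)/10 .
\]
\end{lemma}
\begin{proof}
The convex set $U\cap\{\ell<1\}$ does not meet the hyperplane $\partial H$, so it lies on one side of it. If it is disjoint from $H$, the integral equals $\frac34\mu(U)$. Otherwise $\ell\ge1$ on $U\setminus H$. Let $L$ have the conditional distribution of $\ell(X_1)$ given $X_1\in U$. Then $\Prob(L\ge1)\ge1/4$, and the integral equals $\mu(U)(\E\min(L^2,1)-1/4)$. Now apply Lemma~\ref{lem:scalar}.
\end{proof}

The following lemma is the step that needs two covariates. It replaces a deep point by shallow points lying sideways from it, along the boundary of $H$. Moving design points within a level set of the linear predictor is also the idea behind the edge theorem of \cite{schmidt2017}. Here the replacement has to respect the bound $\mu$.

\begin{lemma}\label{lem:rotation}
Assume \emph{(A2)} and $d\ge2$. Let $\dep(x)>t>0$, let $H$ be a halfspace containing $x$, and let $\ell$ be affine with $\ell(x)=1$. Then there is a halfspace $U$ with $\mu(U)=t$ and $\int_{U\cap H}\min(\ell^2,1)\diff\mu\ge t/10$.
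\end{lemma}
\begin{proof}
We may assume $x=0$ and, after shrinking $H$, that $H=\{z;\ u^\top z\ge0\}$ with $|u|=1$. Since $d\ge2$, we can write $\ell(z)=1+a\,u^\top z+b\,v^\top z$ with $b\ge0$ and a unit vector $v$ orthogonal to $u$. For $0\le\phi\le\pi$ let
\[
U_\phi=\{z;\ (u\cos\phi+v\sin\phi)^\top z\ge q_\phi\},
\]
where $q_\phi$ is chosen such that $\mu(U_\phi)=t$. As $\mu$ has a density and convex support, $q_\phi$ is unique and continuous in $\phi$. Hence $\mu(U_\phi\cap H)$ is continuous in $\phi$.

From $\dep(0)>t$ we get $q_\phi>0$. Thus $U_0\subseteq H$ and $U_\pi\cap H=\emptyset$, and there is a $\phi\in(0,\pi)$ with $\mu(U_\phi\cap H)=3t/4$. For $z\in U_\phi\cap\partial H$ we have $u^\top z=0$ and $v^\top z\sin\phi\ge q_\phi>0$, so that $\ell(z)\ge1$. Lemma~\ref{lem:convex} applies to $U=U_\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=10\alpha$. A point rejected by $\xi_t$ has depth greater than $t$. The halfspace $U$ of Lemma~\ref{lem:rotation} is contained in $W_t$, where $\xi_t$ and $\mu$ agree. Hence \eqref{eq:criterion} holds, and Lemma~\ref{lem:criterion} with $\nu=\mu$ gives the result.
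\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
By a change of sign we may assume that $\lambda$ is nondecreasing. For a unit vector $u$, let $H_u=\{x;\ u^\top x\ge q_u\}$ have probability $\alpha$. The set $K=\bigcap_u\{x;\ u^\top x\le q_u\}$ is convex, and $W_\alpha\cap K\subseteq\partial K$ is a null set. The complement of $K$ is a countable union of sets $\{x;\ u^\top x>q_u+\delta\}$ with $\delta>0$. If the assertion fails, then $p<1$ with positive probability on one of these sets, $V$ say. Since $\mu$ has a density, $\mathbf A=\int_V(1-p)\f\f^\top\diff\mu$ is positive definite.

Let $\zeta$ be the restriction of $\mu$ to $H_u$, and let $\B$ correspond to the linear predictor $r(u^\top x-q_u-\delta)$ with $r>0$. Then
\[
\M(\zeta,\B)-\M(\xi,\B)\succeq\lambda(0)\mathbf A-\lambda(-r\delta)\int\f\f^\top\diff\mu .
\]
The right-hand side is positive definite for large $r$. This contradicts $\eff_\alpha(\xi,\B)\ge1$.
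\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:logistic}]
Here $\lambda(\eta)=e^\eta/(1+e^\eta)^2$. Fix a unit vector $u$ and choose $\delta>0$ so small that all slabs $\{|u^\top x-b|\le2\delta\}$ have probability at most $\alpha$. If $\xi\ne\mu$, there is a $b$ for which $\mathbf A=\int_{|u^\top x-b|\le\delta}(1-p)\f\f^\top\diff\mu$ is positive definite. Let $\zeta$ be the restriction of $\mu$ to $\{|u^\top x-b|\le2\delta\}$ and take the linear predictor $r(u^\top x-b)$. Then $\M(\zeta,\B)-\M(\xi,\B)\succeq\lambda(r\delta)\mathbf A-\lambda(2r\delta)\int\f\f^\top\diff\mu$, which is positive definite for large $r$.
\end{proof}

For finite data we need the relative deviation bounds of Vapnik and Chervonenkis \citep[see][Theorem~5.1]{boucheron2005}. Let $N(A)$ be the number of points $x_i$ in $A$, and let $\mathcal A$ be a class of sets that has at most $s$ different intersections with any set of $2n$ points. With probability at least $1-\delta$, all $A\in\mathcal A$ satisfy
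\begin{equation}\label{eq:vc}
n\mu(A)-N(A)\le2\sqrt{n\mu(A)\log(8s/\delta)},\qquad N(A)-n\mu(A)\le2\sqrt{N(A)\log(8s/\delta)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) Let $\mathcal A$ consist of the sets $H_1\cap H_2\cap(H_3\cup H_4)$, where each $H_j$ is a halfspace, $\R^d$, or empty. By Sauer's lemma we may take $s=(2n+1)^{4(d+1)}$. Since $2\sqrt{y\Gamma}\le y/12+12\Gamma$, the event \eqref{eq:vc} implies
\begin{equation}\label{eq:counts}
\tfrac{11}{12}n\mu(A)-12\Gamma\le N(A)\le\tfrac{12}{11}(n\mu(A)+12\Gamma),\qquad A\in\mathcal A .
\end{equation}
Define $t$ by $nt=\frac{120}{11}(k+12\Gamma)$. By \eqref{eq:counts}, a halfspace of probability at most $t$ contains at most $\frac{12}{11}(nt+12\Gamma)\le m$ points. Hence all units in $W_t$ belong to $S_m$.

Let $i\notin S_m$, let $H$ be a halfspace containing $x_i$, and let $\ell(x_i)=1$. Then $\dep(x_i)>t$. All units in the halfspace $U$ of Lemma~\ref{lem:rotation} belong to $S_m$, and
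\[
\sum_{j:\,x_j\in U\cap H}\min(\ell(x_j)^2,1)=\int_0^12r\,N(U\cap H\cap\{|\ell|\ge r\})\diff r\ge\frac{11}{12}\cdot\frac{nt}{10}-12\Gamma=k .
\]
Lemma~\ref{lem:criterion}, applied to the counting measure of the data with $k$ in place of $\alpha$, gives the dominance. Finally, by \eqref{eq:counts}, a halfspace with at most $m$ points has probability at most $\frac{12}{11}(m+12\Gamma)/n\le(14k+184\Gamma)/n$.

(ii) With probability one, any $d+1$ of the points are affinely independent. Suppose that $i\in S_k\setminus S$. There is a vector $u$ such that $u^\top x_j\ge u^\top x_i$ for at most $k$ indices $j$. After a small perturbation of $u$, this still holds and all $u^\top x_j$ are distinct. Let $S'$ consist of the $k$ indices with the largest values $u^\top x_j$, so that $i\in S'$. For the linear predictor $r\,u^\top x$, the Cauchy--Binet formula gives
\[
\det\M(S,\B)=\sum_{I\subseteq S,\ |I|=d+1}\Delta_I\exp\Big(r\sum_{j\in I}u^\top x_j\Big),
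\]
where $\Delta_I>0$ does not depend on $r$ or $S$. The same formula holds for $S'$.

In the difference of the two determinants, the terms with $I\subseteq S\cap S'$ cancel. The terms of $S'$ with $i\in I$ remain. If $I\subseteq S$ and $I\not\subseteq S'$, replace the elements of $I\setminus S'$ by equally many elements of $S'\setminus I$, one of them being $i$. This is possible because $k\ge d+1$, and it gives a remaining term of $S'$ with a strictly larger exponent. Hence $\det\M(S',\B)>\det\M(S,\B)$ for large $r$, a contradiction.
\end{proof}

We now prepare the proof of Theorem~\ref{thm:lower}. Until its end, $C$ denotes positive constants that depend only on $d$ and may change from line to line, and $B(z,\rho)$ is a closed ball. There is a $\kappa=\kappa(d)\in(0,1/e]$ such that every upper semicontinuous log-concave density $h$ on $\R^d$ with mean zero and identity covariance matrix satisfies
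\begin{equation}\label{eq:iso}
h\ge\kappa\ \text{ on }B(0,\kappa),\qquad h(z)\le\kappa^{-1}e^{-\kappa|z|}\ \text{ for all }z,
\end{equation}
see \citet[Theorem~5.14]{lovasz2007} and \citet[Theorem~2]{kim2016}.

Fix a halfspace $H=\{x;\ u^\top x\ge q\}$ with $\mu(H)=\alpha\le1/2$. Let $x_H$ and $\Sigma$ be the conditional mean and covariance matrix of $X_1$ given $X_1\in H$, and let $v=\sqrt{\det\Sigma}$. We use the coordinates $z=\Sigma^{-1/2}(x-x_H)$ and put $g(z)=vf_X(x)/\alpha$. Then $\mu(\diff x)=\alpha g(z)\diff z$, and \eqref{eq:iso} applies to the restriction of $g$ to $H$. With $\varphi$ the density of $u^\top X_1$, define the affine function
\[
T=\varphi(q)\,(u^\top x-q)/\alpha ,
\]
which we also regard as a function of $z$. Note that $H=\{T\ge0\}$.

\begin{lemma}\label{lem:density}
With $C_1=10\log(1/\kappa)$, we have for all $s\in\R$ and $z\in\R^d$
\begin{gather}
\mu(T\ge s)\le\alpha e^{-s},\qquad -2|z|\le T(z)\le1+2|z|,\label{eq:T}\\
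g(z)\le\exp\big(C_1(1+T(z)_-)-\kappa|z|\big),\label{eq:g1}\\
e^{T(z)}g(z)\le C(2+|z|)^{2d}.\label{eq:g2}
\end{gather}
\end{lemma}
\begin{proof}
Under $\mu$, the density $\varphi_T$ and the survival function of $T$ both equal $\alpha$ at zero. Log-concavity of the survival function gives the first bound in \eqref{eq:T}. Write $T(z)=\tau+a^\top z$. Then $\tau$ and $|a|^2$ are the conditional mean and variance of $T$ given $H$, so that $0\le\tau\le1$ and $|a|^2\le2$. This gives the rest of \eqref{eq:T}.

We also need $\tau\ge1/5$. Suppose that $\varphi_T(s_0)>\alpha e^{s_0}$ for some $s_0>0$. By log-concavity, $\varphi_T(s)<\alpha e^s$ for all $s<0$, and so $1-\alpha=\mu(T<0)<\alpha$, which is false. Thus $\varphi_T(s)\le\alpha e^s$ for $s>0$. Given $H$, we therefore have $T\ge\log(3/2)$ with probability at least $1/2$, and $\tau\ge1/5$ follows.

For \eqref{eq:g1}, put $\rho=\tau/(\tau+T(z)_-)$. Then $T(\rho z)\ge0$, and \eqref{eq:iso} and log-concavity give
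\[
\kappa^{-1}e^{-\kappa\rho|z|}\ge g(\rho z)\ge g(0)^{1-\rho}g(z)^\rho\ge\kappa\,g(z)^\rho .
\]
Hence $g(z)\le\kappa^{-2/\rho}e^{-\kappa|z|}$, where $1/\rho\le1+5T(z)_-$.

For \eqref{eq:g2}, put $\rho=1/(2+|z|)\le1/2$. On the ball $B((1-\rho)z,\rho\kappa)$ we have $g\ge\kappa\,g(z)^{1-\rho}$ by log-concavity. This ball lies within distance one of $z$, so that $T\ge T(z)-2$ on it. The first bound in \eqref{eq:T} gives $g(z)^{1-\rho}\le C\rho^{-d}e^{-T(z)}$. Raise this to the power $1/(1-\rho)\le2$ and use $|T(z)|\rho/(1-\rho)=|T(z)|/(1+|z|)\le2$.
\end{proof}

The proof of Theorem~\ref{thm:lower} is a double count. Each halfspace of probability $\alpha$ forces $\xi$ to put mass near it, and a single point can serve only halfspaces whose union is small. For the second fact we use a density version of the Macbeath regions that underlie the cap coverings of \cite{barany1988} and \cite{pafis2026a}.

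\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=\kappa/(8dC_1)$ and $\theta=1-\gamma/4\in[1/2,1)$. In Steps 1 to 3, $H$ is fixed as above.

\emph{Step 1: a parameter for $H$.} Let $\B$ correspond to the linear predictor $\theta T$. By \eqref{eq:T} and H\"older's inequality, $\B\in\mathcal B$. The $D$-efficiency does not change if $\f$ is replaced by $(1,z^\top)^\top$. In this basis, the restriction of $\mu$ to $H$ has an information matrix that dominates $\alpha\mathbf I_{d+1}$. Hence $\det\M(\xi,\B)\ge(\varepsilon\alpha)^{d+1}$, and the trace of $\M(\xi,\B)$ is at least $(d+1)\varepsilon\alpha$. In particular,
\begin{equation}\label{eq:trace}
\int\psi\diff\xi\ge2\varepsilon\alpha,\qquad\text{where }\psi(z)=e^{\theta T(z)}(1+|z|^2).
\end{equation}

\emph{Step 2: regular points.} Let $R\ge1$ and $0<\delta\le1$. For $j=1,2,\dots$ put
\[
A_j=\{z;\ j-1\le|z|<j\},\qquad G_j=\{z;\ g(z)\ge e^{-R-\kappa j/2}\},\qquad\rho_j=\delta e^{-\gamma j}.
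\]
Call $z\in A_j$ regular if $B(z,\rho_j)\subseteq G_j$. We show that the other points contribute little to \eqref{eq:trace}.

On $A_j\setminus G_j$, \eqref{eq:g2} gives
\[
\psi g=(1+|z|^2)(e^Tg)^\theta g^{1-\theta}\le Cj^{2d+2}e^{-\gamma(R+\kappa j/2)/4}.
\]
So the integrals of $\psi g$ over these sets sum to at most $Ce^{-\gamma R/4}$. The remaining irregular points of $A_j$ lie in the convex set $G_j\cap B(0,j+1)$, within distance $\rho_j$ of its boundary. Their volume is at most $\rho_j$ times the surface area of this set, and hence at most $C\rho_jj^{d-1}$. By \eqref{eq:T} and \eqref{eq:g2}, $\psi g\le Cj^{2d+2}e^{\gamma j/2}$ on $A_j$. So the integrals of $\psi g$ over these points sum to at most $C\delta$.

We now fix $R=C_2\log(e/\varepsilon)$ and $\delta=\varepsilon/C_2$, with $C_2=C_2(d)\ge1$ so large that the two sums add up to at most $\varepsilon$. Since $\xi\le\mu$, \eqref{eq:trace} gives
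\begin{equation}\label{eq:regular}
\int_{\{z\text{ regular}\}}\psi\diff\xi\ge\varepsilon\alpha .
\end{equation}

For $z\in A_j\cap G_j$, \eqref{eq:g1} gives $-R-\kappa j/2\le C_1(1+T(z)_-)-\kappa(j-1)$, and so $T(z)_-\ge4d\gamma j-3R$. If $T(z)>0$, this means $4d\gamma j\le3R$, and then $T(z)\le1+2j\le CR$. For either sign of $T(z)$ we obtain $T(z)\le CR-4d\gamma j$. Therefore, with a constant $C_3=C_3(d)$,
\begin{equation}\label{eq:weights}
\psi(z)\le b_j:=2j^2e^{C_3R-2d\gamma j}\qquad\text{for regular }z\in A_j .
\end{equation}

\emph{Step 3: a bound for $f_X$ on $H$.} For $y$ in the interior of the support of $\mu$, let
\[
K(y)=\{h\in\R^d;\ \min(f_X(y+h),f_X(y-h))\ge f_X(y)/e\}.
\]
This is a symmetric convex body that does not depend on $H$. Let $\|\cdot\|_y$ be the norm with unit ball $K(y)$.

Suppose that the coordinate $z$ of $y$ is a regular point of $A_j$, and put $J=R+j$. We claim that, with a constant $C_4=C_4(d)$,
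\begin{equation}\label{eq:macbeath}
B\big(0,\rho_j/(C_4J)\big)\subseteq\Sigma^{-1/2}K(y)\subseteq B(0,C_4J).
\end{equation}
Indeed, $\log g(z)\le CJ$ by \eqref{eq:T} and \eqref{eq:g1}, while $\log g\ge-J$ on $B(z,\rho_j)$. Concavity of $\log g$ gives the first inclusion. For the second, take $h\in\Sigma^{-1/2}K(y)$. By symmetry we may assume $T(z+h)\ge T(z)\ge-2j$. Then \eqref{eq:g1} gives $-1-J\le\log g(z+h)\le C_1(1+2j)-\kappa|z+h|$, and so $|h|\le CJ$.

Let $x\in H$ have coordinate $z'$. By \eqref{eq:macbeath}, we have $\|x-y\|_y\le C_4J(|z'|+j)/\rho_j$ and $\vol K(y)\le CvJ^d$. By \eqref{eq:iso}, $f_X(x)\le\alpha e^{-\kappa|z'|}/(\kappa v)$. Hence, with a constant $C_5=C_5(d)$,
\begin{equation}\label{eq:envelope}
f_X(x)\le Q_j(x,y):=\frac{C_5\,\alpha J^d}{\vol K(y)}\exp\Big(-\kappa\Big(\frac{\rho_j\|x-y\|_y}{C_4J}-j\Big)_+\Big).
\end{equation}
The function $Q_j$ is defined for all $x$ and all interior points $y$, and it does not depend on $H$. Since $\{x;\ \|x-y\|_y\le s\}$ has volume $s^d\vol K(y)$,
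\begin{equation}\label{eq:integral}
\int Q_j(x,y)\diff x\le C\alpha J^{2d}\rho_j^{-d}\int_0^\infty s^{d-1}e^{-\kappa(s-j)_+}\diff s\le C\alpha(R+j)^{3d}\delta^{-d}e^{d\gamma j}.
\end{equation}

\emph{Step 4: double counting.} Let $\Phi(x,y)$ be the sum of $b_j$ over all $j$ with $f_X(x)\le Q_j(x,y)$. This is a measurable function that does not depend on $H$. Every $x\in W_\alpha$ lies in some halfspace $H$ of probability $\alpha$. For this $H$, \eqref{eq:regular}, \eqref{eq:weights}, and \eqref{eq:envelope} give
\[
\int\Phi(x,y)\,\xi(\diff y)\ge\varepsilon\alpha .
\]
On the other hand, for every interior point $y$, \eqref{eq:integral} and the choice of $R$ and $\delta$ give
\[
\int\Phi(x,y)\,\mu(\diff x)\le\sum_{j\ge1}b_j\int Q_j(x,y)\diff x\le C\alpha\,e^{CR}\delta^{-d}\le C\alpha\,\varepsilon^{-C}.
\]
By Fubini's theorem, $\varepsilon\alpha\,w(\alpha)\le C\alpha\,\varepsilon^{-C}|\xi|$.
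\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
The first two inequalities follow from Theorems~\ref{thm:lower} and~\ref{thm:main}. These theorems also give the last one. Let $\alpha\le1/20$. If $\zeta\in\Xi_{10\alpha}$, then $\zeta/100\in\Xi_{\alpha/10}$, and so $\eff_{10\alpha}(\xi_\alpha,\B)\ge1/100$ by Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} yields $w(\alpha)\ge c_d100^{-C_d}w(10\alpha)$. For $\alpha>1/20$, use $w(\alpha)\ge\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(i) Let $t=10\alpha$, $\dep(x)>t$, and $\ell(x)=1$. By symmetry it suffices to verify \eqref{eq:criterion} for $H=(-\infty,x]$. If $F_X(x)<3/4$, let $U$ be the lower tail of probability $4F_X(x)/3$. If $F_X(x)>3/4$, let $U$ be the upper tail of probability $4(1-F_X(x))$. Otherwise let $U=\R$. In each case $\mu(U\cap H)=\frac34\mu(U)$, $U\cap\partial H=\{x\}$, and $\mu(U)>t$. On $U$ the depth is at most $\mu(U)$, so that $p\ge t/\mu(U)$. Lemma~\ref{lem:convex} now gives \eqref{eq:criterion}. The formula for the mass follows because $\dep(X_1)$ is uniform on $[0,1/2]$.

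(ii) Put $L=\log(1/\alpha)$, $a=e^6\alpha\sqrt L$, and $t=20e^3\alpha^2/a\le\alpha/\sqrt L$. If $a\ge1/2$, take $\xi=\mu$. Otherwise let $p=1$ where $\dep\le a$, and $p=t/\dep$ elsewhere. In both cases $|\xi|\le2a+2tL\le C\alpha\sqrt L$. It remains to show, for $a<1/2$ and $\zeta\in\Xi_\alpha$, that $\det\M(\xi,\B)\ge\det\M(\zeta,\B)$.

By continuity we may assume that the slope is not zero. After an affine transformation, and up to a constant factor, the intensity is $e^{-x}$ and $m_1(\xi)=0$, where $m_k(\xi)=\int x^ke^{-x}\xi(\diff x)$. It then suffices to prove
\begin{equation}\label{eq:product}
m_0(\xi)m_2(\xi)\ge m_0(\zeta)m_2(\zeta).
\end{equation}
Let $q$ be the $a$-quantile. Since $p=1$ on $(-\infty,q]$ and $a\ge\alpha$, we have $m_0(\xi)\ge m_0(\zeta)$. Put $h(x)=x^2e^{-x}$ and $s=\sup_{x\ge q}h(x)$. As in the proof of Lemma~\ref{lem:criterion}, the inequality $\int\min(h,s)\diff\xi\ge\alpha s$ implies $m_2(\xi)\ge m_2(\zeta)$, and hence \eqref{eq:product}. This settles two cases.
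\begin{itemize}
\item If $q\ge2$, then $s=h(q)$ and $h(x)\ge s\,(x/q)^2$ for $x\le q$. Apply Lemma~\ref{lem:convex} to $\ell(x)=x/q$, $H=(-\infty,q]$, and the lower tail $U$ of probability $4a/3$. It gives $\int\min(h,s)\diff\xi\ge4as/30\ge\alpha s$.
\item If $F_X(-1)\ge\alpha$, then $(-\infty,\min(q,-1)]$ has probability at least $\alpha$. On this set $p=1$ and $h\ge s$, because $h$ decreases on $(-\infty,0]$ and $h(-1)>\max_{x\ge0}h(x)$.
\end{itemize}
In the remaining case, $F_X(2)\ge a\ge e^6\alpha$ and $F_X(-1)<\alpha$. Log-concavity of $F_X$ gives $F_X(x)\le\alpha e^{2(x+1)}$ for $x\le-1$. Thus
\[
m_0(\zeta)\le e\alpha+\int(e^{-x}-e)_+\,\mu(\diff x)=e\alpha+\int_{-\infty}^{-1}e^{-x}F_X(x)\diff x\le2e\alpha ,
\]
whereas $m_0(\xi)\ge ae^{-2}$. Further, $p\ge\min(1,t/\dep)$ and $\frac{t}{10\alpha}\zeta\in\Xi_{t/10}$. Part (i) therefore gives $m_2(\xi)\ge\frac{t}{10\alpha}m_2(\zeta)=\frac{2e^3\alpha}{a}m_2(\zeta)$. Together these bounds prove \eqref{eq:product}.

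(iii) We average over the slope on a logarithmic scale, in the spirit of \cite{braess2007}. Let $\B_r=(0,-r)^\top$ with $2\le r\le1/\alpha$. Comparing an $\alpha$-dominant design $\xi$ with the design of Lebesgue density $c$ on $[1/r,1/r+\alpha]$ gives $\int x^2e^{-rx}\xi(\diff x)\ge c\alpha/(er^2)$. Multiply by $r$ and integrate over $[2,1/\alpha]$. Since $\int_0^\infty rx^2e^{-rx}\diff r=1$ for $x>0$, the first bound follows.

For the second bound we use
\[
\det\M(\xi,\B_r)=\frac12\iint(x-y)^2e^{-r(x+y)}\xi(\diff x)\xi(\diff y).
\]
For the design of density $c$ on $[0,\alpha/2]\cup[1/r+\alpha/2,1/r+\alpha]$, this determinant is at least $(c\alpha/2)^2e^{-5/2}r^{-2}$. If $\eff_\alpha(\xi,\B)\ge1$ on $\mathcal B$, then
\[
\frac{c^2\alpha^2}{4e^{5/2}}\log\frac1{2\alpha}\le\int_0^\infty r\det\M(\xi,\B_r)\diff r=\frac12\iint\frac{(x-y)^2}{(x+y)^2}\,\xi(\diff x)\xi(\diff y)\le\frac{|\xi|^2}2 .
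\]
The claim follows because $2e^{5/2}<25$.
\end{proof}

\end{document}
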